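\documentclass{article}
\usepackage{a4wide,natbib,amsmath,amssymb}
\def\1{\mathbf{1}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}

\title{The price of monotone invariance in multivariate homogeneity and change-point detection tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests built on the marginal ranks of multivariate data are unaffected by increasing transformations of the coordinates, but the known ones lose power when the coordinates are strongly correlated. We determine how much of this loss is unavoidable. Over all smooth distributions whose correlation matrix has condition number at most $\kappa$, the best rank test of level $\alpha$ has a worst-case Pitman efficiency, relative to Hotelling's $T^2$, of exact order $\min\{1,\kappa^{-1/4}\sqrt{\log(1/\alpha)}\}$. As $\alpha\to0$, this efficiency tends to one if and only if $\kappa=o(\log^2(1/\alpha))$. No structure is imposed on the dependence. Tests that use finitely many rank scores, such as the multivariate Wilcoxon and normal scores tests, fall short of this: the best limiting efficiency in that class is exactly $4\kappa/(1+\kappa)^2$. We then give a rank procedure for multiple change-points with finite-sample significance levels. For a shifted segment at an unknown position, it reaches the Gaussian detection boundary whenever any rank procedure can.
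\end{abstract}

\section{Introduction}

A test of homogeneity for multivariate data has to cope with two unknowns: the marginal distributions and the dependence between the coordinates. Replacing each coordinate by its ranks removes the first. For scalar data this costs nothing, since the normal scores test is never less efficient against shifts than Student's test \citep{cs}. For vectors, the usual method combines marginal rank statistics in a quadratic form \citep{bickel,ps,wl}, and the guarantee is lost. Near degenerate distributions, the efficiency relative to Hotelling's $T^2$ can be arbitrarily small \citep{bickel,bj}. Later work has largely turned to affine invariant ranks \citep{hp} and optimal transport ranks \citep{dbs,hs}, with efficiency bounds for models such as elliptical laws or independent components. These ranks are not invariant under transformations of the marginals.

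\citet{llc} made marginal ranks the basis of a method for homogeneity testing and segmentation, with the aim of being robust to both unknowns. They bound its efficiency from below for independent coordinates and for Gaussian data. For standardised Gaussian data with nonnegative correlations, the bound is $3/(\pi\kappa)$, where $\kappa$ is the condition number of the correlation matrix. They accordingly recommend the method for moderate correlations, and express doubt that monotone invariance can be combined with affine invariance. This leaves open whether the loss comes from the particular statistic or from the ranks themselves, and how moderate the correlations have to be.

Our first contribution answers both questions, for all rank tests and arbitrary dependence. Part of the loss is intrinsic: at a fixed level, the best worst-case efficiency is of order $\kappa^{-1/4}$. The order $\kappa^{-1}$ is the cost of using finitely many scores. At small levels the intrinsic loss disappears, provided that $\kappa$ is small compared with $\log^2(1/\alpha)$, and this condition is necessary. We know of no earlier efficiency guarantee for marginal ranks that is uniform over general dependence structures, and of no earlier bound of this kind that applies to every rank test.

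Our second contribution concerns change-points, where the search over positions makes small levels the relevant ones. \citet{llc} ask for significance levels with several change-points and for a principled choice of their number. We provide both for a multiscale rank procedure. Finite-sample significance has been obtained by other means \citep{fry,art}, optimal rates for scalar data are due to \citet{vflr}, and the loss of a scalar Wilcoxon scan was computed by \citet{actw}. What is new here is the sharp detection constant, in Mahalanobis distance, for a monotone invariant procedure, together with the exact range of correlations in which it can be attained.

Section~\ref{sec:hom} deals with the two-sample problem and Section~\ref{sec:cp} with change-points. The proofs are in the appendices.

\section{Testing for Homogeneity}\label{sec:hom}

\subsection{Efficiency of rank tests in the two-sample case}

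Let $X_1,\dots,X_n$ be observations in $\R^K$, $K\ge2$, split into two groups after index $n_1$. Write $R_i^{(k)}=\#\{j:X_{j,k}\le X_{i,k}\}$ and $\hat U_i=(R_i^{(1)},\dots,R_i^{(K)})/n$. Put
\[
m=n_1(n-n_1)/n,\qquad c_i=m^{-1/2}\{\1(i>n_1)-(n-n_1)/n\},
\]
so that $\sum c_i=0$ and $\sum c_i^2=1$. We test $\delta=0$ in the model
\begin{equation}\label{eq:model}
X_i=\varepsilon_i+c_i\delta,\qquad \varepsilon_1,\dots,\varepsilon_n\text{ i.i.d. with law }P,
\end{equation}
in which the groups differ by the shift $\delta/\sqrt m$. Limits in $n$ are taken with $n_1/n\to t_1\in(0,1)$.

Let $\cP$ be the set of laws with a positive, continuously differentiable density, finite Fisher information and a finite covariance matrix $C$. Let $\cP_\kappa$ consist of those whose correlation matrix has condition number at most $\kappa$. Hotelling's statistic converges in law to the non-central chi-square $\chi^2_K(d_H(\delta))$, where $d_H(\delta)=\delta'C^{-1}\delta$.

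A \emph{rank test of level $\alpha$} is any sequence of possibly randomised tests that depend only on $(\hat U_i)_{i\le n}$ and whose size has upper limit at most $\alpha$ under each $P\in\cP$. This covers all tests invariant under increasing transformations of the coordinates, including those that estimate the copula. We write $\pi(P,\delta)$ for the lower limit of the power.

Fix a target power $\beta\in[1/2,1)$. Throughout,
\[
\alpha\le1/4,\qquad \ell=\log(1/\alpha),\qquad z_\alpha=\Phi^{-1}(1-\alpha).
\]
Let $d^*(\alpha)$ be the value of $d_H$ at which Hotelling's test has limiting power $\beta$. It is of order $\ell$, and $d^*(\alpha)\sim2\ell$ as $\alpha\to0$. Let $d_R^*(\kappa,\alpha)$ be the infimum of those $d$ for which some rank test of level $\alpha$ has $\pi(P,\delta)\ge\beta$ whenever $P\in\cP_\kappa$ and $d_H(\delta)\ge d$. For a given shift between the groups, $d_H$ is proportional to the sample size. The best worst-case Pitman efficiency of a rank test is therefore
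\[
e(\kappa,\alpha)=d^*(\alpha)/d_R^*(\kappa,\alpha).
\]
Our main result, proved in Appendix~\ref{app:main} from the next three theorems, is the following.

\begin{theorem}\label{th:main}
There is a constant $A$, depending only on $K$ and $\beta$, such that for all $\kappa\ge1$ and $\alpha\le1/4$,
\[
A^{-1}\min\{1,(\ell^2/\kappa)^{1/4}\}\le e(\kappa,\alpha)\le A\min\{1,(\ell^2/\kappa)^{1/4}\}.
\]
Moreover, if $\alpha\to0$ and $\kappa=\kappa(\alpha)$, then $e(\kappa,\alpha)\to1$ if and only if $\kappa/\ell^2\to0$.
\end{theorem}

\subsection{A limit to the power of all rank tests}

The doubt raised by \citet{llc} is easily confirmed in its literal form. Suppose that a statistic is both monotone invariant and affine invariant. Given distinct observations, take a linear form that separates them, and let $(\sigma_i)$ be the ranks it assigns. There are $K$ linearly independent forms close to it that assign the same ranks. A linear map followed by marginal transformations therefore sends $X_i$ to $(\sigma_i,\dots,\sigma_i)$, and the statistic equals some $t(\sigma)$. The sample $(\sigma_i,\tilde\sigma_i,0,\dots,0)$ shows that $t(\sigma)=t(\tilde\sigma)$. So the statistic is constant on samples of distinct points.

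This argument does not exclude a rank test with a power guarantee in terms of the affine invariant $d_H$ alone. The next theorem, proved in Appendix~\ref{app:lower}, does.

\begin{theorem}\label{th:lower}
Let $\epsilon>0$ and $b>0$. There is $c>0$ such that every rank test of level $\alpha$ has $\pi(P,\delta)\le\alpha+\epsilon$ for some $P\in\cP_\kappa$ and some $\delta$ with
\begin{itemize}
\item[(a)] $d_H(\delta)\ge c\,\ell^{1/2}\kappa^{1/4}$, if $\kappa\ge8$;
\item[(b)] $d_H(\delta)\ge(2+c)\ell$, if $\kappa\ge b\ell^2$ and $\alpha$ is small enough.
\end{itemize}
\end{theorem}

The laws used in the proof share a Gaussian copula. One marginal density carries ripples of width about $\kappa^{-1/2}$, with unknown signs. The ripples raise the average speed at which a shift moves the ranks of that coordinate. This can cancel the trace that the shift leaves in the direction of small variance. The remaining signal is spread over about $\sqrt\kappa$ signs.

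\subsection{A test of the optimal order}\label{sec:order}

Take $N=\lceil\sqrt\kappa\rceil+42K$ and divide $(0,1]$ into cells $I_j=((j-1)/N,j/N]$. Let $\mathcal V$ be the finite-dimensional space of continuous functions on $[0,1]^K$ that are, on each product of cells, polynomials of degree at most two in each variable. Let $\hat\E$ denote the average over $\hat U_1,\dots,\hat U_n$. For $k\le K$ and $j\le N$, define the score $\hat g_{kj}\in\mathcal V$ by the linear system
\begin{equation}\label{eq:match}
\hat\E[\hat g_{kj}\,g+N^{-2}\nabla\hat g_{kj}\cdot\nabla g]=\hat\E[\1(u_k\in I_j)\,\partial_kg]\qquad\text{for all }g\in\mathcal V .
\end{equation}
This is a regularised form of score matching \citep{hyv}. Let $\mathbf U_n=\sum_ic_i(\hat g_{kj}(\hat U_i))_{k,j}$, let $\hat\Sigma_n$ be the empirical covariance matrix of the $KN$ scores, and put $S_n^*=\mathbf U_n'\hat\Sigma_n^{-1}\mathbf U_n$. We set $S_n^*=0$ if one of the systems is singular.

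The test rejects if either of the following occurs.
\begin{itemize}
\item[(i)] $S_n^*$ exceeds the upper $\alpha/2$ quantile of $\chi^2_{KN}$.
\item[(ii)] For some $k\le K$ and $l\ge0$, with $M=2^lN$, the marginal Pearson statistic
\[
M\sum_{j=1}^M\Big[\sum_{i=1}^nc_i\1\{(j-1)/M<\hat U_{i,k}\le j/M\}\Big]^2
\]
exceeds the upper $\alpha2^{-l-2}/K$ quantile of its exact null law, which does not depend on $P$.
\end{itemize}

\begin{theorem}\label{th:upper}
This rank test has level $\alpha$. There is $A$, depending only on $K$ and $\beta$, such that $\pi(P,\delta)\ge\beta$ whenever $P\in\cP_\kappa$ and $d_H(\delta)\ge A(\ell+\ell^{1/2}\kappa^{1/4})$.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, is a dichotomy. If the displacement of a marginal is rough at scale $1/N$, then (ii) detects it. Otherwise the alternative is close to a space of dimension $KN$ determined by the copula, and (i) detects it.

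\subsection{Full efficiency for moderate correlations}\label{sec:max}

To obtain the sharp constant, we maximise a robust linear contrast over monotone transformations of the coordinates. For scalar ordinal data, optimising over monotone scores was studied by \citet{ksw}. Fix $\epsilon\in(0,1/10]$ and let $\psi$ be the projection of $\R$ onto $[-1/\epsilon,1/\epsilon]$. For integers $r\ge1$, let $\mathcal G_r$ be the set of functions
\[
g(x)=\Big(1-\max_k|h_k(x_k)|\Big)\,\psi\Big(r\sum_kh_k(x_k)\Big),\qquad h_k:\R\to[-1,1]\text{ monotone}.
\]
With $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$, define
\[
T_n=\sup_{r\ge1}\Big\{\sup_{g\in\mathcal G_r}\frac{\sum_ic_ig(X_i)}{\max(1,\|g\|_n)}-A_0K\sqrt r\Big\}.
\]
This statistic depends only on the ranks and does not use $\kappa$. The following result, proved in Appendix~\ref{app:max}, needs no density and allows ties.

\begin{theorem}\label{th:max}
There are $A_0$ and $A$, depending only on $\epsilon$, such that the following holds for $\epsilon\le n_1/n\le1-\epsilon$ and $1\le x\le n/A$.
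\begin{itemize}
\item[(a)] If the observations are exchangeable, then $\P(T_n>(1+\epsilon)\sqrt{2x})\le e^{-x}$.
\item[(b)] In model \eqref{eq:model}, let $P$ be any law with finite variances whose correlation matrix has condition number at most $\kappa$. With probability at least $1-2e^{-x}$,
\[
T_n>(1-\epsilon)\min\{\sqrt{d_H(\delta)},\epsilon\sqrt m\}-(1+\epsilon)\sqrt{2x}-AK\kappa^{1/4}.
\]
\end{itemize}
\end{theorem}

\subsection{Tests with finitely many scores}\label{sec:lin}

Call a rank test $(\phi_n)$ \emph{of score type} if, under each nondegenerate Gaussian null law,
\[
\phi_n-\Psi\Big(\sum_ic_iG(X_i)\Big)\to0\quad\text{in probability}
\]
for some square integrable $G:\R^K\to\R^q$ with nonsingular covariance and some almost everywhere continuous $\Psi:\R^q\to[0,1]$. Here $q$, $G$ and $\Psi$ may depend on the law. The class contains the quadratic form tests of \citet{ps} and \citet{llc}, and also tests whose finitely many scores are consistently estimated from the copula. It is governed by the squared distance from the origin to the orthant lying beyond $\delta$,
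\[
d_+(\delta)=\min\{\eta'C^{-1}\eta:\ \eta_k=M_k\delta_k,\ M_k\ge1\text{ for all }k\}.
\]

We first construct a test of this type. For any $N\ge1$, let $\rho_j(u)=\min\{1,(Nu-j+1)_+\}$, $j\le N$. Define $\mathbf U_n$ and $\hat\Sigma_n$ as in Section~\ref{sec:order}, now with the scores $\rho_j(u_k)$. Let $\Omega$ be a finite set of unit vectors of $\R^K$ with nonzero coordinates. For $\omega\in\Omega$, let $\hat\theta(\omega)$ maximise the concave function
\begin{equation}\label{eq:ent}
\frac1N\sum_{k,j}\omega_k^2\log|\theta_{kj}|-\frac12\theta'\hat\Sigma_n\theta\qquad\text{subject to }\omega_k\theta_{kj}>0 .
\end{equation}
Up to a constant, the first term is a weighted sum of the entropies of the marginal scores $\sum_j\theta_{kj}\rho_j$. The first-order condition is a matrix scaling equation \citep{mo}. Put $E_n=\max_{\omega\in\Omega}\hat\theta(\omega)'\mathbf U_n$, with $E_n=0$ if $\hat\Sigma_n$ is singular, and define $u_\alpha>0$ by
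\[
\sum_{j=1}^K\binom Kj\P(\chi^2_j>u_\alpha^2)=\alpha .
\]
The next two results are proved in Appendix~\ref{app:lin}.

\begin{theorem}\label{th:lin}
(a) Fix a test of score type and level $\alpha$, a positive definite matrix $C$ and a shift $\delta$. There are laws $P\in\cP$, with covariance arbitrarily close to $C$, such that $\pi(P,\delta)\le\Phi(\sqrt{d_+(\delta)}-z_\alpha)$, where $d_+$ is computed from $C$.

(b) The test $\{E_n>u_\alpha\}$ is of score type and has level $\alpha$, for all $N$ and $\Omega$. Given $\kappa$ and $\epsilon>0$, one can choose $N$ and $\Omega$ so that, for all $\alpha$, $\delta$ and $P\in\cP_\kappa$,
\[
\pi(P,\delta)\ge\Phi\big((1-\epsilon)\sqrt{d_+(\delta)}-u_\alpha\big).
\]
\end{theorem}

\begin{coro}\label{co:kant}
If $e(\kappa,\alpha)$ is defined using only tests of score type, then for fixed $\kappa$ it tends to $4\kappa/(1+\kappa)^2$ as $\alpha\to0$.
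\end{coro}

The critical value $u_\alpha$ depends on neither $N$ nor $\kappa$. The term $j=K$ dominates its defining sum, so $u_\alpha^2$ differs from Hotelling's critical value by $o(1)$ as $\alpha\to0$. By convexity, $d_+(\delta)=d_H(\delta)$ exactly when $\delta_k(C^{-1}\delta)_k\ge0$ for all $k$. This includes shifts of a single coordinate and shifts along an eigenvector of $C$. Against such shifts, ranks lose nothing as $\alpha\to0$, however large $\kappa$ is.

\section{Change-point estimation and detection}\label{sec:cp}

\subsection{Significance with multiple change-points}

Suppose now that the observations are independent and form $L$ contiguous segments, within each of which they are identically distributed. Neither $L$ nor the boundaries are known. We scan the statistic of Section~\ref{sec:max}, with thresholds that depend on the scale as in \citet{ds}.

For each $j\ge0$, cut the sample into consecutive blocks of length $2^j$, ignoring any remainder. A \emph{window} is a run of $p+1+q$ blocks with $1\le p,q\le4\epsilon^{-2}$ and $\epsilon\le p/(p+q)\le1-\epsilon$. Let $T$ be the statistic that compares its first $p$ blocks with its last $q$ blocks, and put
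\[
x_j=(1+\epsilon)\log(n2^{-j})+\log\frac{16}{\alpha\epsilon^4(1-2^{-\epsilon})}.
\]
The window is \emph{flagged} if $T>(1+\epsilon)\sqrt{2x_j}$ and $(p+q)2^j\ge Ax_j$, with $A$ from Theorem~\ref{th:max}. Let $\hat L-1$ be the largest number of disjoint flagged windows. The results of this section are proved in Appendix~\ref{app:cp}.

\begin{theorem}\label{th:cp}
(a) For every $n$, with probability at least $1-\alpha$, no flagged window lies within a single segment. In particular, $\P(\hat L\le L)\ge1-\alpha$.

(b) There is $A'$, depending only on $\epsilon$, with the following property. Suppose that the $u$ observations before a change-point have a law $P$ as in Theorem~\ref{th:max}(b), and that the $v$ observations after it have this law shifted by $\Delta$. Let $m=uv/(u+v)$, $x=\log\{n/(m\alpha)\}$ and $y\ge1$. If $m\ge A'(x+y+K^2\sqrt\kappa)$ and
\[
\sqrt{m\,\Delta'C^{-1}\Delta}\ge(1+6\epsilon)(\sqrt{2x}+\sqrt{2y})+A'K\kappa^{1/4},
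\]
then, with probability at least $1-2e^{-y}$, some window that straddles the change-point and lies within these $u+v$ observations is flagged.
\end{theorem}

If the conditions of (b) hold at each change-point, with $u$ and $v$ at most half the adjacent segment lengths and $y=\log(2L/\alpha)$, a union bound gives $\P(\hat L=L)\ge1-2\alpha$.

\subsection{The detection boundary}

Let the sample consist of $B$ blocks of equal length with noise law $P$. Under the alternative, one unknown block is shifted by $\delta\sqrt{B/n}$. For Gaussian noise with known covariance, the classical detection boundary is $d_H(\delta)\sim2\log B$. Fix $\alpha$ and $\beta$, and define $d_B^*(\kappa)$ in the same way as $d_R^*$, with power $\beta$ required at every position as $n\to\infty$.

\begin{coro}\label{co:cp}
Let $B\to\infty$ and $\kappa=\kappa(B)$. Then $d_B^*(\kappa)$ is of exact order $\log B+\kappa^{1/4}\sqrt{\log B}$. Moreover, $d_B^*(\kappa)\sim2\log B$ if and only if $\kappa=o(\log^2B)$. In that case the scan above attains the boundary within a factor that tends to one as $\epsilon\to0$.
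\end{coro}

\section{Conclusion}

Monotone invariance is asymptotically free when the condition number is small compared with the squared logarithm of the level, or of the number of candidate positions. Beyond that point, it multiplies the sample size needed in the worst case by a factor of order $(\kappa/\ell^2)^{1/4}$. Full efficiency under correlation requires going beyond finitely many scores.

Several questions remain. The dimension is fixed in Theorem~\ref{th:main}, and we do not know the optimal dependence on $K$, or the limit of the efficiency when $\kappa/\ell^2$ tends to a positive constant. The tests were designed to establish what is attainable. Their constants are not optimised, the system \eqref{eq:match} grows exponentially with $K$, and $T_n$ involves a non-convex maximisation. We have not studied them numerically.

\appendix

\section{Appendix: Proof of Theorem~\ref{th:main}}\label{app:main}

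The Neyman--Pearson lemma for $P=\mathcal N(0,\mathrm{Id})$ gives $d_R^*\ge z_\alpha^2$, which is of order $\ell$ and is equivalent to $2\ell$ as $\alpha\to0$. Together with Theorem~\ref{th:lower}(a) for $\epsilon=1/8$ and Theorem~\ref{th:upper}, this shows that $d_R^*$ is of exact order $\ell+\ell^{1/2}\kappa^{1/4}$. This is the first claim.

For small $\epsilon$, apply Theorem~\ref{th:max}(a) with $x=\ell$ and (b) with $x=\log\{2/(1-\beta)\}$. We get
\[
(1-\epsilon)\sqrt{d_R^*}\le(1+\epsilon)\sqrt{2\ell}+A\kappa^{1/4},
\]
with $A$ depending on $\epsilon$, $K$ and $\beta$. Hence $d_R^*\sim2\ell$ if $\kappa/\ell^2\to0$. Otherwise $\kappa\ge b\ell^2$ along a subsequence, for some $b>0$, and there $d_R^*\ge(2+c)\ell$ by Theorem~\ref{th:lower}(b).

\section{Appendix: Proof of Theorem~\ref{th:lower}}\label{app:lower}

We mix over random signs, as is standard in minimax testing \citep{is}. Here $A$ denotes absolute constants.

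\paragraph{The alternatives.} Fix a nonzero $C^\infty$ function $\xi$ supported in $(0,1)$, with $|\xi|\le1/2$ and $\xi(1-y)=-\xi(y)$. Then
\[
M=\int_0^1(1+\xi)^{-1}=\int_0^1(1-\xi)^{-1}>1 .
\]
Put $c_0=1-1/M$ and $\sigma=(8/\kappa)^{1/2}\le1$. Let $Z,W,Y_3,\dots,Y_K$ be independent standard Gaussian variables. Take integers $N\ge1/\sigma$ and $J\ge1$ with $\E(|Z|-J)_+^2\le N^{-2}$. For $-JN\le j<JN$ and signs $\omega_j=\pm1$, set
\[
\xi_j(z)=\xi(Nz-j),\qquad v_\omega=1+\sum_j\omega_j\xi_j,\qquad h_\omega(z)=\int_0^z\frac{dy}{Mv_\omega(y)}.
\]
The increasing map $h_\omega$ fixes the multiples of $1/N$ in $[-J,J]$ and has slope $1/M$ outside this interval. Hence $\E(h_\omega(Z)-Z)^2\le2/N^2$.

Let $P_\omega$ be the law of $(h_\omega(Z),Z+\sigma W,Y_3,\dots,Y_K)$. It is in $\cP$, because $h_\omega$ is smooth and $h_\omega'$, $1/h_\omega'$, $h_\omega''$ are bounded. Since $W$ is independent of $Z$, the correlation $\varrho$ of the first two coordinates satisfies $1-\varrho^2\ge\sigma^2/2$. The condition number is $(1+|\varrho|)^2/(1-\varrho^2)\le8/\sigma^2$, so $P_\omega\in\cP_\kappa$.

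For $\gamma,\nu\ge0$, take $\delta=\sigma(\gamma/M,\gamma+\nu,0,\dots,0)'$. The contrast $(x_2-x_1)/\sigma$ equals $W+(Z-h_\omega(Z))/\sigma$, and $\delta$ shifts it by $\nu+c_0\gamma$. Thus, under every $P_\omega$,
\begin{equation}\label{eq:dH}
d_H(\delta)\ge\frac{(\nu+c_0\gamma)^2}{1+2(N\sigma)^{-2}}.
\end{equation}

\paragraph{Reduction to a Gaussian experiment.} Applying $h_\omega^{-1}$ to the first coordinate preserves the ranks and maps every $P_\omega$ to the same Gaussian law. Translation along $\delta$ moves $(z,w)$ with velocity $(\sigma\gamma v_\omega(z),\,\nu+\gamma-\gamma v_\omega(z))$. The score of this path is $s_\omega=\bar s+\sum_j\omega_js_j$, where
\[
\bar s=\sigma\gamma z+\nu w,\qquad s_j=\sigma\gamma\{z\xi_j(z)-\xi_j'(z)\}-\gamma w\xi_j(z).
\]
The $s_j$ have disjoint supports, so they are orthogonal in $L^2$. Also $\|s_j\|^2\le A\gamma^2(N\sigma)^2\int_{j/N}^{(j+1)/N}(1+z^2)\,d\Phi(z)$. Each integral is at most $1/N$ and their sum is at most $2$, so
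\begin{equation}\label{eq:V}
V:=\sum_j\|s_j\|^4\le A\gamma^4(N\sigma)^3\sigma .
\end{equation}

These finitely many paths are differentiable in quadratic mean, being bijective images of location families with finite information. By local asymptotic normality, the experiments converge to the Gaussian shift experiment $Q_s=\mathcal N(s,\mathrm{Id})$ on the Euclidean space spanned by $\bar s$ and the $s_j$. Along a subsequence, the size and all the powers of the rank test converge. The limits form the power function of a test $\phi$ in the limit experiment \citep[Theorems 7.2 and 15.1]{vdv}. If $\bar Q$ is the average of the $Q_{s_\omega}$, then
\[
Q_0\phi\le\alpha,\qquad\min_\omega\pi(P_\omega,\delta)\le\bar Q\phi .
\]
By orthogonality, $\Lambda=d\bar Q/dQ_{\bar s}$ satisfies
\begin{equation}\label{eq:chi}
\bar Q\Lambda=Q_{\bar s}\Lambda^2=\prod_j\cosh\|s_j\|^2\le e^{V/2}.
\end{equation}
Under $\bar Q$, the variable $\log(dQ_{\bar s}/dQ_0)$ has mean $\|\bar s\|^2/2$ and variance $\|\bar s\|^2+\sum_j\langle s_j,\bar s\rangle^2\le\|\bar s\|^2(1+\sqrt V)$. Suppose that $\ell\to\infty$ and $\|\bar s\|^2+V=O(\ell)$. Chebyshev's inequality, and Markov's inequality applied to \eqref{eq:chi}, then give
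\begin{equation}\label{eq:llr}
\log(d\bar Q/dQ_0)\le(\|\bar s\|^2+V)/2+o(\ell)\quad\text{with $\bar Q$-probability tending to one.}
\end{equation}

\paragraph{Part (a).} Take $\nu=0$, $N=\lceil1/\sigma\rceil$ and $\gamma=\zeta(\ell/\sigma)^{1/4}$. By \eqref{eq:dH}, $d_H\ge c_0^2\zeta^2(\ell/\sigma)^{1/2}/3$, which has the required order. Let $u\in(0,1/6]$. By \eqref{eq:V}, a small $\zeta$, depending only on $u$, makes both $\|\bar s\|^2$ and $V/2$ at most $u\ell$. The Cauchy--Schwarz inequality gives
\[
p:=Q_{\bar s}\phi\le\alpha+\{\alpha(e^{u\ell}-1)\}^{1/2},\qquad\bar Q\phi\le p+\{p(e^{u\ell}-1)\}^{1/2}.
\]
Here $p\le2e^{-\ell/3}$ and $e^{-\ell/3}(e^{u\ell}-1)\le u\ell e^{-\ell/6}\le3u$. Therefore $\bar Q\phi\le\alpha+5\sqrt u$, and it suffices to take $u$ small.

\paragraph{Part (b).} Since $\cP_\kappa$ increases with $\kappa$, we may assume $\kappa=b\ell^2$. Take
\[
\gamma=\zeta\sqrt{2\ell},\qquad\nu=(1-c_0\zeta/2)\sqrt{2\ell},\qquad N=\lceil\zeta^{-2/3}/\sigma\rceil .
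\]
By \eqref{eq:dH} and \eqref{eq:V},
\[
d_H\ge2\ell\,\frac{(1+c_0\zeta/2)^2}{1+2\zeta^{4/3}},\qquad
\frac{\|\bar s\|^2+V}2\le\{(1-c_0\zeta/2)^2+Ab^{-1/2}\zeta^2+o(1)\}\ell .
\]
For a small fixed $\zeta$, there is thus $c>0$ such that $d_H\ge(2+c)\ell$ and the bound in \eqref{eq:llr} is eventually below $(1-c)\ell$. Then $\bar Q\phi\le e^{(1-c)\ell}\alpha+o(1)\to0$.

\section{Appendix: Proof of Theorem~\ref{th:upper}}\label{app:upper}

Here $A$ denotes constants depending only on $K$ and $\beta$. Let $X$ have law $P\in\cP$. We may assume that its coordinates are centred with unit variance. Let $F_k$, $f_k$, $Q_k$ be the marginal distribution, density and quantile functions, and put $U=F(X)=(F_k(X_k))_k$. The marginals have finite Fisher information, so each $f_k$ is continuous, bounded and vanishes at infinity. It is also positive. Thus
\[
D_k=\delta_k\,f_k\circ Q_k=\delta_k/Q_k'
\]
extends continuously to $[0,1]$ and vanishes at both ends.

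\paragraph{Limit laws.} Let $g$ be bounded and almost everywhere continuous on $[0,1]^K$. Under the null, the variables $Y_i=g(\hat U_i)-g(F(X_i))$ are exchangeable, so
\[
\E\Big(\sum_ic_iY_i\Big)^2=\E Y_1^2-\E Y_1Y_2\le2\E Y_1^2\to0 .
\]
By Le Cam's third lemma, finitely many statistics $\sum_ic_ig(\hat U_i)$ are jointly asymptotically Gaussian under \eqref{eq:model}. The covariances are those of the $g(U)$, and the means are the derivatives at $s=0$ of $\E g(F(X+s\delta))$. For $g\in\mathcal V$ the mean is
\[
\Gamma_D(g)=\sum_k\E[D_k(U_k)\,\partial_kg(U)].
\]
The Pearson statistic with indices $(k,l)$ converges to $\chi^2_{M-1}(d_{kl})$, where $d_{kl}=M\sum_j\{D_k(j/M)-D_k((j-1)/M)\}^2$.

Since $U$ has full support, $\|g\|_*^2=\E g(U)^2+N^{-2}\E|\nabla g(U)|^2$ defines a Euclidean norm on $\mathcal V$. The coefficients of \eqref{eq:match} converge in probability, under the null and hence under \eqref{eq:model} by contiguity. So $\hat g_{kj}$ converges to the element $g_{kj}$ that represents the form $g\mapsto\E[\1(U_k\in I_j)\partial_kg(U)]$ in this norm. These forms vanish on constants, so the $g_{kj}(U)$ are centred. They are linearly independent, as one sees by applying them to the functions $\rho_j(u_k)$ of Section~\ref{sec:lin}. Hence $S_n^*$ converges to $\chi^2_{KN}(d_S)$, where
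\[
d_S=\max\{\Gamma_D(g)^2/\E g(U)^2:\ 0\ne g\in\operatorname{span}(g_{kj})\}.
\]
The level is therefore at most $\alpha/2+\sum_{l\ge0}\alpha2^{-l-2}=\alpha$.

Now let $P\in\cP_\kappa$ and suppose that $\pi(P,\delta)<\beta$. Put $t^2=\ell+\sqrt{N\ell}$ and $\mu=\sqrt{d_H(\delta)}$, which we may assume positive. We must show that $\mu\le At$.

The upper $e^{-x}$ quantile of $\chi^2_\nu$ is at most $\nu+2\sqrt{\nu x}+2x$ \citep[Lemma 1]{lm}. By Chebyshev's inequality, for $x\ge1$ the corresponding test has power above $\beta$ once the non-centrality exceeds $A(x+\sqrt{\nu x})$. Consequently
\begin{equation}\label{eq:fail}
d_S\le At^2,\qquad d_{kl}\le A(l+1)2^{l/2}t^2\quad\text{for all }k,l .
\end{equation}

\paragraph{The displacements are nearly constant on cells.} By continuity, the oscillation of $D_k$ on a cell is at most twice the sum over $l\ge0$ of its largest absolute increment across a dyadic subcell of length $2^{-l}/N$. Let $o_{kj}$ be the oscillation of $D_k$ on the union of $I_j$ and its neighbours. Minkowski's inequality and \eqref{eq:fail} give
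\begin{equation}\label{eq:osc}
\Big(N\sum_jo_{kj}^2\Big)^{1/2}\le A\sum_{l\ge0}2^{-l/2}d_{kl}^{1/2}\le At .
\end{equation}
Let $\Delta_{kj}$ be the increment of $Q_k$ across $I_j$ and put $p_{kj}=1/(N\Delta_{kj})$, so that $p_{k1}=p_{kN}=0$. Define $\bar D_k=\delta_kp_{kj}$ on $I_j$. This is a value of $D_k$ on the closure of $I_j$, by the mean value theorem for the inner cells. Thus $|D_k-\bar D_k|\le o_{kj}$ on $I_j$, and \eqref{eq:osc} yields
\begin{equation}\label{eq:close}
|\Gamma_D(g)-\Gamma_{\bar D}(g)|\le At\|g\|_*\qquad(g\in\mathcal V).
\end{equation}

\paragraph{A version of Hotelling's contrast in $\mathcal V$.} Put $a=C^{-1}\delta/\mu$, so that $a'Ca=1$ and $a'\delta=\mu$. The smallest eigenvalue of $C$ is at least $1/\kappa$, so $|a|\le\sqrt\kappa\le N$.

Let $b^2=42K$ and $\tau=b^{-3}$. Call a cell \emph{low} for coordinate $k$ if $p_{kj}<2\tau$. By Chebyshev's inequality, at most $N/b^2+2$ cells are not contained in $\{|Q_k|\le b\}$. The increments of the other cells sum to at most $2b$, so at most $4b\tau N$ of them are low. Hence there are at most $7N/b^2$ low cells.

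Let $\chi_k$ be continuous, linear on each cell and zero at $0$ and $1$, with
\[
\chi_k(j/N)=\min\{1,(\min(p_{kj},p_{k,j+1})/\tau-1)_+\},\qquad0<j<N .
\]
It equals one except on the low cells and their neighbours. So $\chi(u)=\prod_k\chi_k(u_k)$ satisfies $\E\chi(U)\ge1-21K/b^2=1/2$.

Suppose that $\chi_k'\ne0$ on $I_j$. Then $I_j$ or a neighbour is low, so $|\bar D_k|\le2\tau|\delta_k|+o_{kj}$ on $I_j$. Moreover $|\chi_k'|\le N$ and $\tau|\delta_k\chi_k'|\le No_{kj}$ there. It follows that $|\bar D_k\chi_k'|\le3No_{kj}$ on every $I_j$, and by \eqref{eq:osc},
\begin{equation}\label{eq:cut}
\|\bar D_k\chi_k'\|_{L^2[0,1]}\le At .
\end{equation}

The function $\chi$ vanishes outside the set $H$ of points whose coordinates all lie in cells with $p_{kj}>\tau$. On $H$, put $\tilde f(u)=\sum_ka_k\tilde Q_k(u_k)$, where $\tilde Q_k$ interpolates $Q_k$ linearly on each cell. Then $g=\tilde f\chi$, extended by zero, belongs to $\mathcal V$. On $H$ we have
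\[
|\tilde f(U)-a'X|\le\sum_k\frac{|a_k|}{N\tau}\le A,\qquad|\partial_kg|\le\frac{|a_k|}\tau+N|\tilde f| .
\]
Therefore $\E[\tilde f(U)^2;U\in H]\le A$ and $\|g\|_*\le A$. Finally, $\bar D_k\tilde Q_k'=\delta_k$ on $H$, so $\sum_k\bar D_k\partial_k\tilde f=\mu$ there. The product rule, the Cauchy--Schwarz inequality and \eqref{eq:cut} give
\begin{equation}\label{eq:sig}
\Gamma_{\bar D}(g)\ge\mu/2-At .
\end{equation}

\paragraph{Conclusion.} The form $\Gamma_{\bar D}$ is represented by $\bar g=\sum_{k,j}\delta_kp_{kj}g_{kj}$. By \eqref{eq:close} and \eqref{eq:fail},
\[
\|\bar g\|_*^2=\Gamma_{\bar D}(\bar g)\le\Gamma_D(\bar g)+At\|\bar g\|_*\le(\sqrt{d_S}+At)\|\bar g\|_*\le At\|\bar g\|_* .
\]
Thus $\Gamma_{\bar D}(g)\le\|\bar g\|_*\|g\|_*\le At$, and \eqref{eq:sig} gives $\mu\le At$.

\section{Appendix: Proof of Theorem~\ref{th:max}}\label{app:max}

All constants in this proof depend only on $\epsilon$. Note that $m\ge\epsilon n/2$, and that $n$ is large because $1\le x\le n/A$.

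\paragraph{Part (a).} Condition on the unordered sample. The second group is then a uniformly chosen subset $S$ of size $np$, where $p=1-n_1/n$. For a vector $y\in\R^n$ of scores, the contrast equals $Y(y)=m^{-1/2}\sum_{i\in S}(y_i-\bar y)$.

We use the coupling of \citet{hajek}. Draw an independent binomial $(n,p)$ variable $n'$, and add or remove uniformly chosen elements of $S$ to obtain a set $S'$ of size $n'$. The indicators $B_i$ of $S'$ are independent Bernoulli variables. The sum $Y'(y)=m^{-1/2}\sum_i(B_i-p)(y_i-\bar y)$ satisfies
\[
\E[Y'(y)\mid S]=\lambda Y(y),\qquad\lambda=1-\frac{\E|n'-np|}{2m}\ge1-\frac1{2\sqrt m}.
\]
By Jensen's inequality, the Laplace transform of $\lambda Y(y)$ is at most that of $Y'(y)$. Hoeffding's lemma then shows that $Y$ has sub-Gaussian increments for a constant multiple of $\|\cdot\|_n$. Bernstein's bound gives, for $\|y\|_n\le1$ and $\max|y_i|\le1/\epsilon$,
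\begin{equation}\label{eq:bern}
\P\{\lambda Y(y)>\sqrt{2u}+u/(\epsilon\sqrt m)\}\le e^{-u}.
\end{equation}

Let $\mathcal Y_r$ be the set of vectors $(g(X_i))_i/\max(1,\|g\|_n)$, $g\in\mathcal G_r$. Monotone functions bounded by one have $\eta$-entropy at most a constant times $1/\eta$ in $L^2$ of any probability measure \citep[Theorem 2.7.5]{vw}. Also $|g-\tilde g|\le(r+1/\epsilon)\sum_k|h_k-\tilde h_k|$, and projection onto the unit ball is a contraction. So the $\eta$-entropy of $\mathcal Y_r$ is at most $A_1K^2r/\eta$ for $\eta\le1$.

Take a minimal $\eta$-net in $\mathcal Y_r$, and let $y^\circ$ be the net point nearest to $y$. Apply the tail form of Dudley's inequality \citep[Theorem 8.1.6]{ver} to the set of differences $y-y^\circ$. With probability at least $1-2e^{-x-2r}$,
\[
\sup_{y\in\mathcal Y_r}Y(y-y^\circ)\le A_2(K\sqrt{r\eta}+\eta\sqrt{x+2r}),
\]
where $A_2\ge1$ does not depend on $\eta$. Choose $\eta=\epsilon/(2A_2)$, and apply \eqref{eq:bern} to each net point with $u=x+2r+A_1K^2r/\eta$. If $x$ and $K^2r$ are at most $n/A_3$, with $A_3$ large, the resulting threshold for $Y$ is at most $(1+\epsilon/2)\sqrt{2u}$. Hence, for a large $A_0$,
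\[
\P\Big\{\sup_{\mathcal Y_r}Y>(1+\epsilon)\sqrt{2x}+A_0K\sqrt r\Big\}\le3e^{-x-2r}.
\]
If $K^2r>n/A_3$, this probability is zero for $A_0\ge\sqrt{A_3}$, since $Y\le\sqrt n$ on $\mathcal Y_r$. Summing over $r$ proves (a).

\paragraph{Part (b).} The case $\delta=0$ follows by taking $g=0$. Otherwise, translate and rescale so that the first group is centred with unit variances and the second is shifted by $\Delta=\delta/\sqrt m$. Put
\[
\theta^2=\Delta'C^{-1}\Delta,\qquad\vartheta=\min(\theta,\epsilon),\qquad a=\vartheta\theta^{-2}C^{-1}\Delta,\qquad r=\lceil\sqrt\kappa/\epsilon^3\rceil .
\]
Then $a'\Delta=\vartheta$, $a'Ca\le1$, $|a|\le\sqrt\kappa$ and $|a||\Delta|\le\vartheta\sqrt\kappa$. Let $h_k(z_k)$ be the projection of $a_kz_k/r$ onto $[-1,1]$. The corresponding element of $\mathcal G_r$ is
\[
g(z)=w(z)\psi(a'z),\qquad w(z)=(1-\max_k|a_kz_k|/r)_+ .
\]
Let $X$ have the law of the first group, and put $Z_s=X+s\Delta$ for $0\le s\le1$. The map $s\mapsto g(Z_s)$ is Lipschitz, with derivative at least
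\[
\vartheta\{w(Z_s)-\1(|a'Z_s|\ge1/\epsilon)-\epsilon^2\}.
\]
We have $\E\{1-w(Z_s)\}\le(|a|+|a||\Delta|)/r\le2\epsilon^3$ and $\E g(Z_s)^2\le\E(a'Z_s)^2\le1+\epsilon^2$. Chebyshev's inequality and integration over $s$ show that $\sum_ic_ig(X_i)$ has mean at least $(1-3\epsilon^2)\vartheta\sqrt m$. Its variance is at most $1+\epsilon^2$.

Since $|g|\le1/\epsilon$ and $x\le n/A$, Bernstein's inequality shows that the sum falls more than $(1+\epsilon)\sqrt{2x}$ below its mean with probability at most $e^{-x}$. By Hoeffding's inequality, $\|g\|_n>1+\epsilon^2$ with probability at most $e^{-x}$. Outside these events,
\[
T_n\ge(1-\epsilon)\vartheta\sqrt m-(1+\epsilon)\sqrt{2x}-A_0K\sqrt r,
\]
which proves (b).

\section{Appendix: Proof of Theorem~\ref{th:lin} and Corollary~\ref{co:kant}}\label{app:lin}

\paragraph{Part (a).} Let $\eta_k=M_k\delta_k$ attain $d_+(\delta)$. Let $Z\sim\mathcal N(0,C)$, and let $G_1,\dots,G_q$ be the scores of the test at this law. Fix an integer $N$. If $M_k=1$, put $\xi_k=0$. Otherwise choose a nonzero linear combination $\xi_k$ of the functions $\cos(2\pi ly)$, $1\le l\le q+1$, such that
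\[
s_k(z)=(C^{-1}z)_k\,\xi_k(Nz_k)-N\xi_k'(Nz_k)
\]
is orthogonal to every $G_i$. This is possible because there are only $q$ linear conditions. Rescale $\xi_k$ so that $1+\xi_k>0$ and $\int_0^1(1+\xi_k)^{-1}=M_k$. Such a scale exists, since the integral starts at $1$, varies continuously, and diverges as the minimum of the smooth function $1+\xi_k$ approaches zero.

Put $h_k(z)=\int_0^z\{M_k(1+\xi_k(Ny))\}^{-1}dy$, and let $P\in\cP$ be the law of $(h_k(Z_k))_k$. As $|h_k(z)-z|\le1/N$, its covariance tends to $C$ when $N\to\infty$. Translation along $\delta$ moves $z_k$ with velocity $\eta_k(1+\xi_k(Nz_k))$. The score is therefore $\eta'C^{-1}z+\sum_k\eta_ks_k(z)$. It has the same covariances with the $G_i$ as the score of the Gaussian shift $\eta$. By rank invariance, contiguity and Le Cam's third lemma, the two limiting powers are equal. The Neyman--Pearson lemma bounds them by $\Phi(\sqrt{\eta'C^{-1}\eta}-z_\alpha)$.

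\paragraph{Part (b), level.} We use the notation and limit laws of Appendix~\ref{app:upper}. The covariance matrix $\Sigma$ of the $\rho_j(U_k)$ is positive definite, and $\mathbf U_n$ converges to $\mathcal N(\mu,\Sigma)$, where now $\mu_{kj}=N\int_{I_j}D_k$. For a positive definite matrix, the maximiser of \eqref{eq:ent} exists, is unique, and is continuous in the matrix by the implicit function theorem. So the test is of score type, and $\hat\theta(\omega)$ converges to the solution $\theta=\theta(\omega)$ of
\begin{equation}\label{eq:foc}
(\Sigma\theta)_{kj}=\omega_k^2/(N\theta_{kj}),\qquad\omega_k\theta_{kj}>0 .
\end{equation}
In particular, $\theta'\Sigma\theta=1$. If $\omega$ and $\tilde\omega$ are in the same orthant, \eqref{eq:foc} gives
\[
\theta'\Sigma\tilde\theta=\frac1{2N}\sum_{k,j}\Big(\omega_k^2\frac{\tilde\theta_{kj}}{\theta_{kj}}+\tilde\omega_k^2\frac{\theta_{kj}}{\tilde\theta_{kj}}\Big)\ge\omega'\tilde\omega .
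\]
By Slepian's inequality, the null limit of the maximum over one orthant is stochastically at most $|Z_+|$, where $Z_+$ is the positive part of a standard Gaussian vector in $\R^K$. We have $\P(|Z_+|>u_\alpha)=2^{-K}\sum_j\binom Kj\P(\chi_j^2>u_\alpha^2)=2^{-K}\alpha$. Summing over the orthants gives the level.

\paragraph{Part (b), power.} The case $\delta=0$ is immediate. Otherwise let $\eta$ attain $d_+(\delta)$ and put $a=C^{-1}\eta/\sqrt{d_+(\delta)}$. The Kuhn--Tucker conditions give
\[
a_k\delta_k\ge0,\qquad a'Ca=1,\qquad a'\delta=\sqrt{d_+(\delta)} .
\]
Let $J$ be a large integer. Since $\sum_{l\ge0}4^l\P(|X|_\infty>2^l)\le2K$, some $b\in[2^J,4^J]$ satisfies $b^2\P(|X|_\infty>b)\le2K/J$. Let $Q_k^b$ be $Q_k$ projected onto $[-b,b]$. Then $\E\{\sum_ka_kQ_k^b(U_k)\}^2\le1+2K^2\kappa/J$. Let $\theta^*_{kj}$ be $a_k$ times the increment of $Q_k^b$ across $I_j$. The linear interpolant of $Q_k^b$ is within $2b/\sqrt N$ of it in $L^2$, so
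\begin{equation}\label{eq:star}
(\theta^{*\prime}\Sigma\theta^*)^{1/2}\le(1+2K^2\kappa/J)^{1/2}+2\cdot4^J\sqrt{K\kappa/N}.
\end{equation}

Choose $\omega\in\Omega$ with $\omega_ka_k\ge0$ and $\omega_k\delta_k\ge0$ for all $k$. Then all the $\theta_{kj}\mu_{kj}$ and $\theta^*_{kj}/\theta_{kj}$ are nonnegative. As in \citet{gw}, the inequality between arithmetic and harmonic means gives $|\mu_{kj}|\ge|\delta_k|/(N\Delta_{kj})$. Hence $\theta^*_{kj}\mu_{kj}\ge a_k\delta_k/N$ for the cells contained in $\{|Q_k|\le b\}$, of which there are at least $N(1-4^{-J})-2$. By \eqref{eq:foc} and the Cauchy--Schwarz inequality,
\[
(\theta'\mu)(\theta^{*\prime}\Sigma\theta)\ge\Big(\sum_{k,j}|\omega_k|\sqrt{\theta^*_{kj}\mu_{kj}/N}\Big)^2\ge(1-4^{-J}-2/N)^2\Big(\sum_k|\omega_k|\sqrt{a_k\delta_k}\Big)^2 .
\]
If $\Omega$ is a fine enough net of each open orthant of the sphere, $\omega$ can be chosen so that the last square is at least $(1-\epsilon/2)a'\delta$. Also $\theta^{*\prime}\Sigma\theta$ is bounded by \eqref{eq:star}. Taking $J$ and then $N$ large, in terms of $K,\kappa,\epsilon$ only, gives $\theta'\mu\ge(1-\epsilon)\sqrt{d_+(\delta)}$. The claim follows because $E_n\ge\hat\theta(\omega)'\mathbf U_n$, which converges to $\mathcal N(\theta'\mu,1)$.

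\paragraph{Corollary~\ref{co:kant}.} Rescale to unit variances. Every feasible $\eta$ has $\eta'\delta\ge|\delta|^2$. The Cauchy--Schwarz and Kantorovich inequalities give
\[
d_+(\delta)\ge\frac{|\delta|^4}{\delta'C\delta}\ge\frac{4\kappa}{(1+\kappa)^2}\,\delta'C^{-1}\delta .
\]
As $u_\alpha^2\sim2\ell$, part (b) yields the lower bound on the efficiency. The upper bound for $\kappa=1$ follows from $d_R^*\ge z_\alpha^2$. For $\kappa>1$, let $C$ be the identity except for $C_{12}=C_{21}=\varrho$, and take $\delta$ proportional to $(1,s,0,\dots,0)$, where $0<s<\varrho<(\kappa-1)/(\kappa+1)$. The feasible point proportional to $(1,\varrho,0,\dots,0)$ shows that $d_+/d_H\le1-\varrho^2+o(1)$ as $s\to0$. Apply part (a) with $d_+$ just below $z_\alpha^2$. Letting $\varrho$ increase to $(\kappa-1)/(\kappa+1)$ completes the proof.

\section{Appendix: Proof of Theorem~\ref{th:cp} and Corollary~\ref{co:cp}}\label{app:cp}

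\paragraph{Part (a).} There are at most $16\epsilon^{-4}n2^{-j}$ windows at scale $j$. By Theorem~\ref{th:max}(a), the probability that a window within a segment is flagged is at most $\alpha(1-2^{-\epsilon})\sum_{j:2^j\le n}(n2^{-j})^{-\epsilon}\le\alpha$.

\paragraph{Part (b).} By symmetry, assume $u\le v$, and put $v'=\min\{v,u/(2\epsilon)\}$. Choose $j$ with $\epsilon u/4<2^j\le\epsilon u/2$. As the middle block, take the one containing the last observation before the change. Add all other full blocks lying within distance $u$ before the change or $v'$ after it. The two groups have at least $(1-\epsilon)u$ and $(1-\epsilon)v'$ observations. So this is a window, and its effective size is at least $(1-\epsilon)m/(1+2\epsilon)\ge(1-3\epsilon)m$. Moreover $x_j\le(1+\epsilon)x+A_1$, with $A_1$ depending only on $\epsilon$.

For large $A'$, the size requirements hold. By Theorem~\ref{th:max}(b), the window is then flagged with probability at least $1-2e^{-y}$, provided that
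\[
(1-\epsilon)\sqrt{(1-3\epsilon)m}\,\min\{\sqrt{\Delta'C^{-1}\Delta},\epsilon\}\ge(1+\epsilon)(\sqrt{2x_j}+\sqrt{2y})+AK\kappa^{1/4}.
\]
The two assumptions imply this for large $A'$, because $(1+\epsilon)^{3/2}(1-\epsilon)^{-1}(1-3\epsilon)^{-1/2}\le1+6\epsilon$.

\paragraph{Corollary~\ref{co:cp}.} For the upper bound on the order, compare each block with the rest of the sample by the test of Theorem~\ref{th:upper} at level $\alpha/B$. If $\kappa=o(\log^2B)$, apply Theorem~\ref{th:cp}(b) to the shifted block and the longer adjacent stretch. Then $m\sim n/B$, so $d_H\ge\{(1+6\epsilon)^2+o(1)\}2\log B$ suffices.

For the lower bounds, use the constructions of Appendix~\ref{app:lower} with $\ell$ replaced by $\log B$. The limit experiment now consists of $B$ independent observations $Y_i$, all with law $Q_0$ under the null. Under the alternative, let a uniformly chosen one have law $\bar Q$, and put $\Lambda_0=d\bar Q/dQ_0$. For both constructions, \eqref{eq:llr} gives $\bar Q(\Lambda_0\le B^{1-c})\to1$ for some $c>0$. The same holds for a shift of $\mathcal N(0,\mathrm{Id})$ with $d_H=(2-c')\log B$, for any $c'\in(0,2)$.

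The likelihood ratio is $B^{-1}\sum_i\Lambda_0(Y_i)$. Remove the terms that exceed $B^{1-c}$. Under the null, the remaining average has mean tending to one and variance at most $B^{-c}$. Hence the likelihood ratio tends to one in $L^1$, and the average power is at most $\alpha+o(1)$. The three constructions give, respectively, $d_B^*\ge c\kappa^{1/4}\sqrt{\log B}$ for $\kappa\ge8$, $d_B^*\ge(2+c)\log B$ for $\kappa\ge b\log^2B$, and $d_B^*\ge(2-o(1))\log B$ for every $\kappa$.

\end{document}
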